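\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amsfonts,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}

\title{Markov equilibria for reinsurance in a competitive market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Two insurers with classical surplus processes buy dynamic reinsurance and play a discounted zero-sum game until the difference of their surpluses leaves an interval. We prove that this game has an exact Nash equilibrium in stationary Markov strategies, provided that the jumps satisfy a continuity condition and that the insurers differ in their largest and in their smallest net premium rate. Under analogous conditions the result holds for general piecewise deterministic games on an interval, where both players control the drift and the jumps. No smoothness of the value function and no boundary values are assumed. The strategies may randomize, and at discontinuities of the feedback they include a sliding rule that reacts to the opponent's current action. This rule is not used in equilibrium. With it, each strategy can be played against every predictable control and secures the value exactly. An explicit example shows that the rule can be neither omitted nor replaced by Filippov's.

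\section{Introduction}
Finite discounted zero-sum stochastic games have optimal stationary strategies by a theorem of \cite{Shapley1953}. Differential games without diffusive noise have no such theorem. Their value functions have kinks, the candidate feedbacks are discontinuous, and the closed-loop equation may have no solution. The theory therefore works with strategies against controls, as in \cite{FS1989}, or with feedbacks sampled in discrete time, as in \cite{KS1988}. Under convexity assumptions there are exactly optimal strategies of the first kind, see \cite{Cardaliaguet1996}, but they react to the opponent's whole control, and two of them need not produce a play. Strategies of the second kind are nearly optimal, see \cite{CLS1997} and, for exit times, \cite{Kolpakova2024}. \cite{Subbotina1983} showed that a sampled feedback which is optimal from all initial states need not exist.

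Exact feedback equilibria are known in special situations. \cite{KunischSchroeder2026} obtain them locally, where they can prove that the value is smooth. \cite{BressanPriuli2006} treat a class of scalar nonzero-sum games with quadratic control costs. For piecewise deterministic Markov processes (PDMPs), \cite{CostaDufour2018} and \cite{Golui2024} study zero-sum games in which the players control the jumps, but not the flow.

In reinsurance the flow is controlled, because cover has to be paid for. For a single insurer, \cite{Schmidli2001} constructed an optimal feedback. For two competing insurers, \cite{TaksarZeng2011} found equilibria in a diffusion approximation. \cite{ET2025} formulated the corresponding game in the classical risk model and studied its upper and lower values as viscosity solutions. They point to absolute continuity of the value and to the existence of optimal Markov controls as missing ingredients, and they search for a Markov equilibrium numerically.

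We prove that such an equilibrium exists. Theorem~\ref{thm:main} applies to PDMP games on an interval under two assumptions: a continuity condition (A) on the jumps, and a condition (B) which says that a contest for the sign of the drift never ends in a draw. It covers the three examples of \cite{ET2025}, as well as scalar deterministic games that satisfy (B). For the discounted probability of an upper exit, with proportional or excess of loss treaties, the expectation principle and regular claim distributions, Theorem~\ref{thm:race} removes (B).

The equilibrium feedbacks generate a PDMP with ordinary trajectories. The reason is that, in dimension one, the viscosity inequalities prevent the equilibrium drift from pointing strictly towards a state from both sides. A deviating opponent can nevertheless trap the state at a kink. A strategy must therefore say what is done there, and we show that a suitable sliding rule, which responds to the opponent's current action, keeps it exactly optimal. In general the actions are randomized. In the reinsurance game this is needed in equilibrium only where the state rests, and then for only one insurer and two treaties.

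Section~2 describes the model and the equilibrium concept. In Section~3 we construct a Lipschitz solution of the Bellman--Isaacs equation, study its one-sided slopes and identify it with the value. Section~4 contains the main theorem. Section~5 treats concrete treaties and shows that sliding and randomization are needed.

\section{Model setup}
\subsection{The underlying insurance model}
Insurer $i\in\{1,2\}$ faces a compound Poisson stream of claims with intensity $\lambda_i$ and generic claim size $Y^i>0$. The two streams are independent. The insurer chooses treaties from a compact metric space $A_i$. Under treaty $u$ it retains $r_i(y,u)\in[0,y]$ of a claim $y$ and earns the net premium rate $c_i(u)$. Both functions are Borel, and continuous in $u$. The difference $X$ of the two surpluses is a controlled PDMP with jump intensity $\lambda=\lambda_1+\lambda_2$, and with drift and jump kernel
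\begin{equation}\label{eq:re}
\begin{aligned}
f(x,u_1,u_2)&=c_1(u_1)-c_2(u_2),\\
\lambda Q(x,u_1,u_2,\cdot)&=\lambda_1\Prob\big(x-r_1(Y^1,u_1)\in\cdot\big)+\lambda_2\Prob\big(x+r_2(Y^2,u_2)\in\cdot\big).
\end{aligned}
\end{equation}

We work with general characteristics. Fix $a<b$. The drift $f$ is continuous on $[a,b]\times A_1\times A_2$ and Lipschitz in $x$, uniformly in the actions, and $Q$ is a Borel probability kernel from this set to $\R$. For $x<a$ and $x>b$ both keep their values at $a$ and $b$. Bounded controlled intensities are included by letting $Q$ charge $x$ itself. We write $\|\cdot\|$ for the supremum norm.

Let $M_i$ be the set of probability measures on $A_i$, with the weak topology. Its elements are called \emph{actions}, and Dirac measures are called \emph{pure}. All data extend bilinearly to $M_1\times M_2$. For an insurer, a mixed action means that the treaty for each claim is drawn by lot and the average premium is paid.

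Let $T_1<T_2<\dots$ be the points of a Poisson process with intensity $\lambda$, carrying independent uniform marks, and use the completed filtration they generate. The set $\mathcal U_i$ of controls consists of the predictable $M_i$-valued processes. Such a process is, on $(T_k,T_{k+1}]$, a Borel function of time and of the first $k$ marked points, see \citet[Section~26]{Davis1993}. Given two controls, $X$ solves $\dot X_t=f(X_t,u^1_t,u^2_t)$ between jumps. The $k$-th mark is used to draw $X_{T_k}$ from $Q(X_{T_k-},u^1_{T_k},u^2_{T_k},\cdot)$.

\subsection{A two players game in Markov strategies}
Let $\tau=\inf\{t>0:X_t\notin[a,b]\}$. Player 1 maximizes and player 2 minimizes
\[
J^{u^1u^2}(x)=\E_x\Big[\int_0^\tau e^{-\delta t}\zeta(X_t,u^1_t,u^2_t)\diff t+e^{-\delta\tau}h(X_\tau)\Big],\qquad x\in[a,b].
\]
Here $\delta>0$, $\zeta$ is continuous, $h$ is Borel on $\R\setminus(a,b)$, and $M_h:=\sup\int_{\R\setminus[a,b]}|h|\diff Q<\infty$. We speak of the \emph{reinsurance game} if \eqref{eq:re} holds, $\zeta$ depends only on $x$, and $h$ is continuous and nondecreasing with $\E|h(a-Y^1)|+\E|h(b+Y^2)|<\infty$.

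A map $\alpha:\mathcal U_2\to\mathcal U_1$ is \emph{non-anticipating} if controls that agree $\diff t\times\Prob$-a.e.\ up to a stopping time have images that do so too. Let $\Gamma$ be the set of these maps and $\Delta$ its analogue for player 2. This is how we read the admissible strategies of \cite{ET2025}, in line with \cite{FS1989}. The lower and upper values are
\[
\underline V(x)=\inf_{\beta\in\Delta}\sup_{u^1\in\mathcal U_1}J^{u^1\beta(u^1)}(x),\qquad
\overline V(x)=\sup_{\alpha\in\Gamma}\inf_{u^2\in\mathcal U_2}J^{\alpha(u^2)u^2}(x).
\]

For $v\in C[a,b]$ let $v^h$ equal $v$ on $[a,b]$ and $h$ elsewhere. In Sections~3 and~4 we assume (A) and (B) below.
\begin{enumerate}
\item[(A)] One of the following two conditions holds.
\begin{enumerate}
\item[(A1)] For every $v\in C[a,b]$, the function $\int v^h\diff Q$ is continuous on $[a,b]\times A_1\times A_2$.
\item[(A2)] The game is the reinsurance game, both insurers can buy full cover, and $\delta h(a)\le\zeta\le\delta h(b)$. Moreover, for all $i$, $u\in A_i$ and $z\in(0,b-a]$ there are $u_n\to u$ with
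\[
\liminf_n\Prob\big(r_i(Y^i,u_n)<z\big)\ge\Prob\big(r_i(Y^i,u)\le z\big).
\]
\end{enumerate}
\item[(B)] The functions $\gamma^\pm(x)=\max_{m_1}\min_{m_2}\big(\pm f(x,m_1,m_2)\big)$ have no zero in $[a,b]$.
\end{enumerate}

\begin{remark}
In the reinsurance game, (A1) holds if the retained claims have no atoms in $[0,b-a]$. The last condition in (A2) holds for continuous claim distributions under proportional treaties, $A_i=[0,1]$, and under excess of loss treaties, $A_i=[0,\infty]$. In the second case one lowers the retention level slightly. Condition (B) reads
\[
\max c_1\ne\max c_2\quad\text{and}\quad\min c_1\ne\min c_2 .
\]
\end{remark}

Let $\varphi:\R\to M_1$ be a Borel feedback, and put $g_m(y)=f(y,\varphi(y),m)$ for $m\in M_2$. We call the pair $(x,m)$
\begin{itemize}
\item \emph{critical} if $\inf_Ig_m\le0\le\sup_Ig_m$ for every neighbourhood $I$ of $x$,
\item \emph{repelling} if $\limsup_{y\uparrow x}g_m(y)<0<\liminf_{y\downarrow x}g_m(y)$,
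\item \emph{sliding} if it is critical and not repelling.
\end{itemize}
These are Borel conditions.

\begin{definition}
A \emph{Markov strategy} of player 1 consists of a Borel feedback $\varphi$ and a Borel \emph{sliding rule} $\psi$. The rule assigns to each sliding pair an action with $f(x,\psi(x,m),m)=0$, and $\psi(x,m)=\varphi(x)$ if $g_m(x)=0$. A pair of controls \emph{follows} $(\varphi,\psi)$ if, almost surely and for almost all $t\ge0$, either $u^1_t=\varphi(X_t)$, or $(X_t,u^2_t)$ is sliding and $u^1_t$ is a convex combination of $\varphi(X_t)$ and $\psi(X_t,u^2_t)$. The definition for player 2 is symmetric.
\end{definition}

\begin{remark}
At continuity points of $\varphi$ the definition just says $u^1_t=\varphi(X_t)$. At a discontinuity the state can get stuck, and $\psi$ specifies the action that holds it there. For an insurer, this means matching the competitor's net premium rate. The convention of \cite{Filippov1988} mixes the neighbouring values of $\varphi$. We leave the choice to the player, in the spirit of the equivalent control of \cite{Utkin1992}. The values of $\varphi$ outside $[a,b]$ affect the payoff only through what happens at the endpoints.
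\end{remark}

\begin{definition}\label{def:saddle}
Markov strategies $(\varphi_1,\psi_1)$ and $(\varphi_2,\psi_2)$ form a \emph{Markov saddle point} with payoff $V$ if the following holds for every initial state $x\in[a,b]$.
\begin{enumerate}[(i)]
\item There are controls with $u^i_t=\varphi_i(X_{t-})$ for all $t>0$ and $i=1,2$, under which $X$ is a time-homogeneous Markov process.
\item $J^{u^1u^2}(x)\ge V(x)$ for every pair that follows $(\varphi_1,\psi_1)$, and $J^{u^1u^2}(x)\le V(x)$ for every pair that follows $(\varphi_2,\psi_2)$.
\item There is $\alpha\in\Gamma$ such that $(\alpha(u^2),u^2)$ follows $(\varphi_1,\psi_1)$ for every $u^2\in\mathcal U_2$, and likewise for player 2.
\end{enumerate}
\end{definition}

By (ii), the play in (i) has payoff $V(x)$, and no unilateral deviation is profitable. By (iii), no control is ruled out as a deviation merely because the state equation has no solution.

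\section{A-priori properties of the value function}
Let $\mathcal C=C[a,b]$ under (A1). Under (A2), let $\mathcal C$ consist of the $v\in C[a,b]$ with $v(a)\ge h(a)$ and $v(b)\le h(b)$. For $v\in C[a,b]$ set
\begin{align*}
\cL_v(x,p,m_1,m_2)&=p\,f(x,m_1,m_2)+\zeta(x,m_1,m_2)\\
&\quad+\lambda\int v^h(y)\,Q(x,m_1,m_2,\diff y)-(\delta+\lambda)v(x),\\
H_v(x,p)&=\sup_{m_1}\inf_{m_2}\cL_v(x,p,m_1,m_2).
\end{align*}
Both functions are Lipschitz in $p$ with constant $\|f\|$.

\begin{lemma}\label{lem:H}
For $v\in\mathcal C$ the function $H_v$ is continuous, and $\cL_v$ is upper semicontinuous in $m_1$ and lower semicontinuous in $m_2$. Furthermore:
\begin{enumerate}[(i)]
\item The sets
\begin{align*}
O_1(x,p)&=\{m\in M_1:\cL_v(x,p,m,\cdot)\ge H_v(x,p)\},\\
O_2(x,p)&=\{m\in M_2:\cL_v(x,p,\cdot,m)\le H_v(x,p)\}
\end{align*}
are nonempty and convex, and their graphs are closed.
\item For all $(x,p)$ and $\varepsilon>0$ there is $m\in M_1$ with $\cL_v(y,p,m,\cdot)\ge H_v(x,p)-\varepsilon$ for all $y\in[a,b]$ near $x$. In the reinsurance game $m$ can be taken pure. The analogous statement holds for player 2.
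\end{enumerate}
\end{lemma}

\begin{proof}
In the reinsurance game, put
\[
\ell_1(x,u)=\lambda_1\E\, v^h\big(x-r_1(Y^1,u)\big),\qquad \ell_2(x,u)=-\lambda_2\E\, v^h\big(x+r_2(Y^2,u)\big).
\]
Then
\begin{equation}\label{eq:sep}
\cL_v=\int(pc_1+\ell_1)\diff m_1-\int(pc_2+\ell_2)\diff m_2+\zeta(x)-(\delta+\lambda)v(x).
\end{equation}
Under (A1), $\cL_v$ is continuous and affine in each action. The claims then follow from the minimax theorem, with \eqref{eq:sep} giving pure actions.

Assume (A2). Up to jointly continuous summands, $\ell_1$ and $\ell_2$ equal
\[
\lambda_1\big(v(a)-h(a)\big)\Prob\big(r_1(Y^1,u)\le x-a\big),\qquad
\lambda_2\big(h(b)-v(b)\big)\Prob\big(r_2(Y^2,u)\le b-x\big).
\]
The coefficients are nonnegative, so $\ell_i$ is upper semicontinuous. Hence $\Phi_i(x,p)=\max_u(pc_i(u)+\ell_i(x,u))$ is attained and upper semicontinuous.

Let $u$ be a maximizer for $i=1$. If $x>a$, apply (A2) with $z=x-a$ and take $u'=u_n$ with $n$ large. If $x=a$, take $u'=u$. In both cases $pc_1(u')+\ell_1(y,u')\ge\Phi_1(x,p)-\varepsilon$ for $y\in[a,b]$ near $x$. Thus $\Phi_1$ is continuous, and so is $\Phi_2$ by the same argument. All claims now follow from \eqref{eq:sep}.
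\end{proof}

The boundary values of the game are not known in advance. The next definition takes this into account.

\begin{definition}\label{def:sol}
A Lipschitz function $V\in\mathcal C$ \emph{solves the Bellman--Isaacs equation} if the following holds for all $\chi\in C^1(\R)$, with extrema taken relative to $[a,b]$.
\begin{itemize}
\item If $V-\chi$ has a local maximum at $x$, where $x\in(a,b)$ or $x$ is an endpoint with $V(x)>h(x)$, then $H_V(x,\chi'(x))\ge0$.
\item If $V-\chi$ has a local minimum at $x$, where $x\in(a,b)$ or $x$ is an endpoint with $V(x)<h(x)$, then $H_V(x,\chi'(x))\le0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:ex}
The Bellman--Isaacs equation has a solution.
\end{lemma}

\begin{proof}
We use Godunov's scheme, see \cite{BardiOsher1991}. Let $\Delta x=(b-a)/n$ and $x_j=a+j\Delta x$. Identify $w=(w_0,\dots,w_n)$ with its piecewise linear interpolant. Put $w_{-1}=h(a)$, $w_{n+1}=h(b)$ and $s_j=(w_j-w_{j-1})/\Delta x$. Define
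\[
\widehat H_w(x;p,q)=\begin{cases}\max_{[p,q]}H_w(x,\cdot),&p\le q,\\ \min_{[q,p]}H_w(x,\cdot),&p>q.\end{cases}
\]
This function is nonincreasing in $p$, nondecreasing in $q$, and Lipschitz with constant $\|f\|$ in each. With $\omega=(\delta+\lambda+2\|f\|/\Delta x)^{-1}$, the map
\[
(\mathcal Sw)_j=w_j+\omega\widehat H_w(x_j;s_j,s_{j+1}),\qquad 0\le j\le n,
\]
preserves order, and $\mathcal S(w+k)\le\mathcal Sw+(1-\omega\delta)k$ for constants $k\ge0$. It is therefore a contraction. Its fixed point satisfies
\begin{equation}\label{eq:scheme}
\widehat H_w(x_j;s_j,s_{j+1})=0,\qquad 0\le j\le n.
\end{equation}

Suppose $w_j=\max w>\max\{h(a),h(b),0\}$. Then $s_j\ge0\ge s_{j+1}$, so
\[
0\le H_w(x_j,0)\le\|\zeta\|+\lambda M_h-\delta w_j.
\]
Together with the same argument at a minimum, this bounds $w$ uniformly in $n$. Under (A2), if $w_j=\max w>h(b)$, full cover for insurer 2 gives $0\le H_w(x_j,0)\le\zeta(x_j)-\delta w_j<0$. Hence $w\le h(b)$ in this case, and similarly $w\ge h(a)$.

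Since $w$ is bounded, $H_w(x,p)-|p|\gamma^\pm(x)$ is bounded for $\pm p\ge0$. By (B) there is $L$, independent of $n$, such that $H_w(x,p)$ has the constant sign of $\gamma^\pm$ whenever $\pm p>L$. Let $1\le j\le n$.
\begin{itemize}
\item Suppose $s_j>L$. If $\gamma^+>0$, then $\widehat H_w(x_{j-1};p,s_j)>0$ for every $p$. If $\gamma^+<0$, then $\widehat H_w(x_j;s_j,q)<0$ for every $q$.
\item Suppose $s_j<-L$. If $\gamma^->0$, then $\widehat H_w(x_j;s_j,q)>0$ for every $q$. If $\gamma^-<0$, then $\widehat H_w(x_{j-1};p,s_j)<0$ for every $p$.
\end{itemize}
Each case contradicts \eqref{eq:scheme}. So $w$ is $L$-Lipschitz on $[a,b]$. Along a subsequence $w\to V\in\mathcal C$ uniformly, and then $H_w\to H_V$ uniformly.

We conclude as in \cite{BS1991}. Let $V-\chi$ have a local maximum at $x$ as in Definition~\ref{def:sol}, which we may assume to be strict. There are local maximizers $x_j\to x$ of $w-\chi$ on the grid. At these, $s_j\ge\chi'(x)-o(1)$ and $s_{j+1}\le\chi'(x)+o(1)$. This remains true for $j=0$, because then $V(a)>h(a)$ and $s_0\to\infty$, and likewise for $j=n$. Now \eqref{eq:scheme} and the monotonicity of $\widehat H_w$ give $H_V(x,\chi'(x))\ge0$. Minima are treated in the same way.
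\end{proof}

From now on $V$ is a solution, $\cL=\cL_V$ and $H=H_V$. For $x<b$ let $P^+(x)$ be the set of limit points of $(V(z)-V(y))/(z-y)$ as $y,z\to x$ with $x\le y<z$. For $x>a$ define $P^-(x)$ in the same way from the left. These sets are nonempty compact intervals. For an endpoint $e$ put $\sigma_e=\operatorname{sign}(V(e)-h(e))$, and let $\nu_a=1$ and $\nu_b=-1$ be the inward directions.

\begin{lemma}\label{lem:slopes}
\begin{enumerate}[(i)]
\item $H(x,\cdot)=0$ on $P^-(x)$ and on $P^+(x)$.
\item Let $x\in(a,b)$. If $\max P^+(x)<p<\min P^-(x)$, then $H(x,p)\ge0$. If $\max P^-(x)<p<\min P^+(x)$, then $H(x,p)\le0$.
\item Let $e=a$ and $p\in P^+(a)$, or $e=b$ and $p\in P^-(b)$. Then $\sigma_eH(e,p+t\sigma_e\nu_e)\ge0$ for all $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $H(x,p)>0$. Then $H>0$ on some rectangle $[x,x+\varepsilon]\times[p-\varepsilon,p+\varepsilon]$. The function $y\mapsto V(y)-py$ therefore has no local minimum in $(x,x+\varepsilon)$, so it is monotone on some interval $[x,x+\varepsilon']$. At points of differentiability $H(y,V'(y))=0$, and thus $|V'(y)-p|>\varepsilon$. Consequently $V'\ge p+\varepsilon$ a.e.\ on $[x,x+\varepsilon']$, or $V'\le p-\varepsilon$ a.e.\ on this interval. In both cases $p\notin P^+(x)$. The other sign and the other side are analogous, which proves (i).

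In (ii), $V(y)-py$ has a local maximum at $x$ in the first case and a local minimum in the second. In (iii) we may assume $\sigma_e\ne0$. Either the slope $q=p+t\sigma_e\nu_e$ is covered by (i), or $\sigma_e(V(y)-qy)$ has a local maximum at $e$. Definition~\ref{def:sol} gives the claims.
\end{proof}

We say that player 1 \emph{guards} the endpoint $e$ if $\sigma_e=1$, and that player 2 guards it if $\sigma_e=-1$. The guarding player would lose from a continuous exit at $e$, and is able to prevent it.

\begin{lemma}\label{lem:guard}
There is $K>\operatorname{Lip}(V)$ with the following property. Let player $i$ guard $e$, let $x\in[a,b]$ and $\sigma_e\nu_ep\ge K$. Then $O_i(x,p)$ contains an action for which $\nu_ef\ge0$ at $x$, whatever the opponent does. For $\varepsilon\le1$, the action in Lemma~\ref{lem:H}(ii) can be chosen to have this property at all states near $x$.
\end{lemma}

\begin{proof}
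Let $C_0$ bound $|\cL-pf|$, let $\gamma_0>0$ be a lower bound for $|\gamma^\pm|$, and take $K>(2C_0+1)/\gamma_0$. We treat $i=1$ and $e=a$. By Lemma~\ref{lem:slopes}(iii), $H(a,p)\ge0$ for large $p$, so $\gamma^+\ge\gamma_0$ on $[a,b]$. If $p\ge K$ and $\cL(y,p,m,\cdot)\ge H(x,p)-1$, then $pf(y,m,\cdot)\ge p\gamma_0-2C_0-1>0$.
\end{proof}

In arguments for player 1 we use the following convention. Put $P^-(a)=\{K\}$ if player 1 guards $a$, and $P^-(a)=P^+(a)$ otherwise. Put $P^+(b)=\{-K\}$ if player 1 guards $b$, and $P^+(b)=P^-(b)$ otherwise. By Lemma~\ref{lem:slopes}, for every $x\in[a,b]$,
\begin{equation}\label{eq:hull}
\begin{gathered}
H(x,\cdot)\ge0\text{ on }P^-(x)\cup P^+(x),\\
\text{and on its convex hull unless }\max P^-(x)<\min P^+(x).
\end{gathered}
\end{equation}

A Lipschitz path has zero velocity at almost all times that it spends in a given null set. For a Lipschitz function $U$ on $[a,b]$, the chain rule along $X$ therefore holds with arbitrary values of $U'$ at the points of non-differentiability. Compensating the jumps, we obtain for any two controls
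\begin{equation}\label{eq:dynkin}
\begin{aligned}
J^{u^1u^2}(x)=U(x)&+\E_x\int_0^\tau e^{-\delta t}\cL_U\big(X_t,U'(X_t),u^1_t,u^2_t\big)\diff t\\
&+\E_x\big[e^{-\delta\tau}(h-U)(X_\tau)\mathbf 1_{\{X_\tau\in\{a,b\}\}}\big].
\end{aligned}
\end{equation}

The next proof adapts proximal aiming, see \cite{CLS1997}, to our boundary conditions.

\begin{theorem}\label{thm:value}
Assume (A) and (B). For each $\varepsilon>0$, either player can secure $V$ up to $\varepsilon$ by a piecewise constant control that is updated from observations of the state. Moreover $\underline V=\overline V=V$. In particular, the value is Lipschitz, and it is the only solution of the Bellman--Isaacs equation.
\end{theorem}

\begin{proof}
We argue for player 1, with $\varepsilon\le1$. Extend $V$ affinely to $\R$, with a slope from $P^-(a)$ on the left and a slope from $P^+(b)$ on the right. By Definition~\ref{def:sol} and \eqref{eq:hull}, every supergradient $p$ of the extension at a point $z$ satisfies $H(\bar z,p)\ge0$, where $\bar z$ is the point of $[a,b]$ nearest to $z$. With $x_c=(a+b)/2$ and $\kappa,\eta\in(0,1)$, set
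\[
\widetilde V(y)=V\big(x_c+(1+\kappa)(y-x_c)\big),\qquad U(x)=\max_y\Big\{\widetilde V(y)-\frac{(x-y)^2}{2\eta}\Big\}.
\]
Let $y(x)$ be the largest maximizer and $\pi(x)=(y(x)-x)/\eta$. Then $\pi(x)$ is a supergradient of $\widetilde V$ at $y(x)$, so $|\pi|\le2K$. Also
\begin{equation}\label{eq:semi}
U(x')\ge U(x)+\pi(x)(x'-x)-(x'-x)^2/(2\eta).
\end{equation}
Choose first $\kappa$ and then $\eta$ small. Then $|U-V|\le\varepsilon$ and $H(x,\pi(x))\ge-\varepsilon$ on $[a,b]$. Moreover, $\nu_e\pi=(1+\kappa)K$ within some distance $d_0>0$ of each endpoint $e$ guarded by player 1.

Apply Lemmas~\ref{lem:H}(ii) and~\ref{lem:guard} on finite covers of the sets $[a,b]\times I$, for $I=[-2K,-K]$, $[-K,K]$ and $[K,2K]$. This gives $d_1>0$ and a Borel map $m:[a,b]\to M_1$ with finitely many values such that
\[
\cL(y,\pi(x),m(x),\cdot)\ge-2\varepsilon\qquad\text{for }x,y\in[a,b],\ |y-x|\le d_1 .
\]
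If $x$ is within $d_0$ of an endpoint $e$ guarded by player 1, then also $\nu_ef(y,m(x),\cdot)\ge0$ for these $y$.

Fix $t_0>0$ with $\|f\|t_0<\min\{d_0,d_1\}$. At every multiple of $t_0$ and after every jump, player 1 switches to $m(X)$. Then $X$ cannot exit continuously at an endpoint that player 1 guards, so the last term of \eqref{eq:dynkin} is at least $-\varepsilon$. On a period $[s,s']$ between updates, \eqref{eq:semi} gives
\[
\int_s^{s'}\big(U'(X_t)-\pi(X_s)\big)\dot X_t\diff t\ge-\|f\|^2(s'-s)^2/(2\eta).
\]
In a lower bound for \eqref{eq:dynkin} we may thus replace $U'(X_t)$ by $\pi(X_s)$, at a total discounted cost of order $t_0$. For small $t_0$ we get $J\ge V(x)-C\varepsilon$ against every control, where $C$ depends only on $\delta$ and $\lambda$.

This rule defines an element of $\Gamma$. It also produces a play against every $\beta\in\Delta$, by induction over the periods. Hence $\overline V\ge V$ and $\underline V\ge V$. The reverse inequalities follow from the argument for player 2.
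\end{proof}

\begin{remark}
In the reinsurance game the actions $m(x)$ can be taken pure. So $V$ is also the value when only pure controls are allowed, as in \cite{ET2025}. By uniqueness, the solutions of \eqref{eq:scheme} converge uniformly to $V$, boundary values included.
\end{remark}

\section{Characterization of the equilibrium}
\subsection{Closed-loop trajectories}
We need two facts about scalar equations with a discontinuous right-hand side. The first is classical in substance, compare \cite{Binding1979}.

\begin{lemma}\label{lem:flow}
Let $g:\R\to\R$ be bounded and Borel. Suppose that
\begin{equation}\label{eq:star}
\begin{aligned}
g(x)>0&\ \Rightarrow\ \inf\nolimits_{[x,x+\varepsilon)}g>0\text{ for some }\varepsilon>0,\\
g(x)<0&\ \Rightarrow\ \sup\nolimits_{(x-\varepsilon,x]}g<0\text{ for some }\varepsilon>0.
\end{aligned}
\end{equation}
Then there is a Borel semiflow whose paths satisfy $\xi(t)=x+\int_0^tg(\xi(s))\diff s$.
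\end{lemma}

\begin{proof}
If $g(x)=0$, the path stays at $x$. If $g(x)>0$, let $z=\inf\{y>x:g(y)\le0\}$. By \eqref{eq:star}, $z>x$, and $g(z)=0$ if $z$ is finite. The function $y\mapsto\int_x^y\diff y'/g(y')$ is continuous from $[x,z]$ to $[0,\infty]$, by monotone convergence from the left and by \eqref{eq:star} from the right. Let $\xi$ be its inverse, continued by the constant $z$ once $z$ is reached. A change of variables gives the equation. The case $g(x)<0$ is symmetric. The semigroup property holds by construction. It makes $\xi(t)$ nondecreasing in $x$, and hence Borel.
\end{proof}

The second fact concerns an arbitrary Borel feedback $\varphi$ against a measurable control. Maximal solutions are a standard tool for such equations, see \cite{HassanRzymowski1999}. Here, however, we have no one-sided continuity of $\varphi$.

\begin{lemma}\label{lem:response}
Let $\varphi:\R\to M_1$ be Borel. For every $x\in\R$ and every measurable $v:[0,\infty)\to M_2$ there is a Lipschitz path $\xi$ with $\xi(0)=x$ such that, for almost all $t$,
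\begin{equation}\label{eq:slow}
\dot\xi(t)=\vartheta_t\,g_{v(t)}(\xi(t))\quad\text{with }\vartheta_t\in[0,1],
\end{equation}
and $\vartheta_t=1$ unless $(\xi(t),v(t))$ is sliding. The path can be chosen so that $\xi(t)$ is a Borel function of $x$ and of the a.e.-class of $v|_{[0,t]}$.
\end{lemma}

\begin{proof}
Let $\Sigma(x,v)$ be the set of Lipschitz paths from $x$ that satisfy \eqref{eq:slow} with $\vartheta_t=1$ unless $(\xi(t),v(t))$ is \emph{critical}. Define a continuous pseudometric on $M_2$ by
\[
d(m,m')=\sup_{y,u}|f(y,u,m)-f(y,u,m')|.
\]
Suppose that $g_m\ge\eta$ or $g_m\le-\eta$ on an open interval $I$, with $\eta>0$. Then no pair $(y,m')$ with $y\in I$ and $d(m',m)<\eta$ is critical. Hence every $\xi\in\Sigma(x,v)$ satisfies
\begin{equation}\label{eq:trans}
|\dot\xi(t)-g_m(\xi(t))|\le\frac{2\|f\|}{\eta}\,d(v(t),m)\qquad\text{a.e. on }\{t:\xi(t)\in I\}.
\end{equation}
Since $M_2$ is separable, there is a null set $N\subset\R$ outside of which every point is a Lebesgue point of all the functions $g_m$. Call a time $t$ \emph{regular} for a Lipschitz path $\xi$ if $\dot\xi(t)$ exists, if $\dot\xi(t)=0$ in case $\xi(t)\in N$, and if $\int_t^{t+s}d(v(t'),v(t))\diff t'=o(s)$ as $s\downarrow0$. Almost all times are regular.

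\emph{Step 1: closedness.} Let $x_n\to x$, let $v_n\to v$ locally in measure, and let $\xi_n\in\Sigma(x_n,v_n)$ converge locally uniformly to $\xi$. We claim that $\xi\in\Sigma(x,v)$. Fix a regular time $t$ and put $y=\xi(t)$ and $m=v(t)$.

Suppose first that $(y,m)$ is not critical. Then \eqref{eq:trans} applies to $\xi_n$ near $y$. Divide by $|g_m(\xi_n)|$, integrate over $[t,t+s]$, change variables and let $n\to\infty$. This gives
\[
\int_y^{\xi(t+s)}\frac{\diff z}{g_m(z)}=s+o(s).
\]
Thus $\dot\xi(t)\ne0$, so $y\notin N$, and differentiation yields $\dot\xi(t)=g_m(y)$.

Now let $(y,m)$ be critical. We may assume $\dot\xi(t)\ne0$, so again $y\notin N$. By \eqref{eq:slow},
\[
\dot\xi_n^2\le\dot\xi_n\,g_{v_n}(\xi_n)\le\dot\xi_n\,g_m(\xi_n)+\|f\|\,d(v_n,m).
\]
Integrate, apply the Cauchy--Schwarz inequality and let $n\to\infty$. We get
\[
\frac{(\xi(t+s)-y)^2}{s}\le\int_y^{\xi(t+s)}g_m(z)\diff z+o(s).
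\]
Hence $\dot\xi(t)^2\le\dot\xi(t)g_m(y)$, which is \eqref{eq:slow}.

\emph{Step 2: existence.} For constant $v=m$, replace $g_m$ by $0$ at the critical points. The resulting function satisfies \eqref{eq:star}, so Lemma~\ref{lem:flow} gives an element of $\Sigma(x,v)$. Concatenation covers step functions. Step~1 and the Arzel\`a--Ascoli theorem then cover all measurable $v$.

\emph{Step 3: the maximal path.} The set $\Sigma(x,v)$ is compact. It is stable under pointwise maxima, because two Lipschitz paths have the same derivative a.e.\ where they coincide. So it has a largest element $\bar\xi$. Every solution on $[0,t]$ can be continued, and hence $\bar\xi(t)$ depends only on $x$ and $v|_{[0,t]}$. By Step~1 it is upper semicontinuous in $(x,v)$, and therefore Borel.

\emph{Step 4: repelling pairs.} Suppose that $(y,m)=(\bar\xi(t),v(t))$ is repelling at a regular time $t$. Then $y$ is not a Lebesgue point of $g_m$, so $\bar\xi$ has velocity $0$ at $t$. On the other hand, $g_m\ge\eta>0$ on some interval $I=(y,y+\varepsilon)$. Start solutions $\xi_k$ at time $t$ from $y+1/k$. By \eqref{eq:trans} and regularity there is $s_0>0$, independent of large $k$, such that $\xi_k$ stays in $I$ and $\xi_k(t+s)\ge y+\eta s/2$ for $s\le s_0$. A limit of these paths is a solution from $y$. Appended to $\bar\xi|_{[0,t]}$, it exceeds $\bar\xi$ shortly after $t$, a contradiction. Thus $\bar\xi$ has all the required properties.
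\end{proof}

\subsection{Existence of a Markov saddle point}
The possible equilibrium drifts at state $x$ and slope $p$ form the compact interval
\[
Z(x,p)=\{f(x,m_1,m_2):m_1\in O_1(x,p),\ m_2\in O_2(x,p)\}.
\]
We write $Z>0$ or $Z<0$ if all its elements have that sign. Let $p^+(x)\in P^+(x)$ for $x<b$, and $p^-(x)\in P^-(x)$ for $x>a$, be the upper right and upper left Dini derivatives of $V$. They are Borel functions.

\begin{lemma}\label{lem:noattr}
\begin{enumerate}[(i)]
\item If $Z(x,p)>0$, then $H(x,\cdot)$ is strictly increasing near $p$, and $Z\ge\eta$ near $(x,p)$ for some $\eta>0$. The opposite statements hold if $Z(x,p)<0$.
\item There is no $x\in(a,b)$ with $Z(x,p^-(x))>0$ and $Z(x,p^+(x))<0$.
\item If $Z(a,p^+(a))<0$, then $V(a)=h(a)$. If $Z(b,p^-(b))>0$, then $V(b)=h(b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z(x,p)>0$. Since the graphs of the $O_i$ are closed, $f(y,m_1,m_2)\ge\eta>0$ for all $m_1\in O_1(y,q)$ and $m_2\in O_2(y,q')$, as long as $y$ is near $x$ and $q,q'$ are near $p$. For $y=x$ such actions satisfy
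\[
H(x,q')-H(x,q)\ge\cL(x,q',m_1,m_2)-\cL(x,q,m_1,m_2)=(q'-q)f(x,m_1,m_2).
\]
Taking $q'>q$ proves the first part of (i). If $Z(x,p)<0$, take $q'<q$.

In the situation of (ii), $H(x,\cdot)$ crosses zero upwards at $p^-=p^-(x)$ and downwards at $p^+=p^+(x)$. So $p^-\ne p^+$, and $P^\pm(x)=\{p^\pm\}$ by Lemma~\ref{lem:slopes}(i). If $p^-<p^+$, then $H(x,\cdot)>0$ just above $p^-$. If $p^+<p^-$, then $H(x,\cdot)<0$ just above $p^+$. Both cases contradict Lemma~\ref{lem:slopes}(ii).

If $Z(a,p^+(a))<0$, then $H(a,\cdot)$ is negative just above $p^+(a)$ and positive just below. By Lemma~\ref{lem:slopes}(iii), this excludes $\sigma_a=1$ and $\sigma_a=-1$. The endpoint $b$ is analogous.
\end{proof}

We will use that a Borel subset of a product of Polish spaces with nonempty compact sections has a Borel selection, see \citet[Theorem~18.18]{Kechris1995}.

\begin{theorem}[Markov saddle point]\label{thm:main}
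Assume (A) and (B). Then the game has a Markov saddle point whose payoff is the value $V$. At every point $x\in(a,b)$ where $V$ is differentiable, $\varphi_i(x)\in O_i(x,V'(x))$ for $i=1,2$.

In the reinsurance game, both feedbacks can be taken pure at all states of $[a,b]$ where the equilibrium drift is not zero. At the remaining states one of them is pure and the other mixes at most two treaties.
\end{theorem}

\begin{proof}
\emph{Step 1: the feedbacks.} Put $p(a)=p^+(a)$, $p(b)=p^-(b)$, and for $x\in(a,b)$
\[
p(x)=\begin{cases}p^+(x),&\max Z(x,p^+(x))\ge0,\\ p^-(x),&\text{otherwise.}\end{cases}
\]
This function is Borel and equals $V'$ wherever $V'$ exists. By Lemma~\ref{lem:slopes}(i), $H(x,p(x))=0$ for every $x\in[a,b]$. The limit points of $p(y)$ lie in $P^+(x)$ as $y\downarrow x$, and in $P^-(x)$ as $y\uparrow x$.

Choose a Borel selection $(\varphi_1(x),\varphi_2(x))$ of the minimizers of $|f(x,\cdot,\cdot)|$ on $O_1(x,p(x))\times O_2(x,p(x))$. Beyond an endpoint $e$, let $\varphi_i$ be constant. If player $i$ guards $e$, the constant is the action in $O_i(e,\sigma_e\nu_eK)$ given by Lemma~\ref{lem:guard}. Otherwise it is $\varphi_i(e)$.

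In the reinsurance game, $O_i(x,p(x))$ consists of all measures on the compact set of maximizers in \eqref{eq:sep}. Their premium rates fill an interval whose endpoints belong to pure treaties. If the intervals of the two insurers are disjoint, $|f|$ is minimized by a pure pair. Otherwise an endpoint of one interval lies in the other, and $f=0$ for a pure treaty against a mixture of at most two. Both classes of pairs are closed, so the selection can be made within them.

\emph{Step 2: the equilibrium process.} We check \eqref{eq:star} for $g(x)=f(x,\varphi_1(x),\varphi_2(x))$. Outside $[a,b]$ this function is locally constant. On $[a,b]$, $g(x)>0$ means $Z(x,p(x))>0$, and $g(x)<0$ means $Z(x,p(x))<0$.

Let $g(x)>0$ with $x\in[a,b)$. By Lemma~\ref{lem:noattr}(ii), $p(x)=p^+(x)$. By Lemmas~\ref{lem:noattr}(i) and~\ref{lem:slopes}(i), $P^+(x)=\{p(x)\}$. Hence $p(y)\to p(x)$ as $y\downarrow x$, and $g\ge\eta>0$ just to the right of $x$. If $g(b)>0$, nobody guards $b$ by Lemma~\ref{lem:noattr}(iii), so $g$ is constant on $[b,\infty)$.

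If $g(x)<0$ with $x\in(a,b]$, then $p(x)=p^-(x)$ by definition, and the same argument applies to the left. If $g(a)<0$, then $g$ is constant on $(-\infty,a]$.

Let $X$ follow the semiflow of Lemma~\ref{lem:flow} between the times $T_k$, and let it jump according to $Q(x,\varphi_1(x),\varphi_2(x),\cdot)$. This proves property (i) of Definition~\ref{def:saddle}. We carry out the remaining steps for player 1, those for player 2 being symmetric.

\emph{Step 3: the sliding rule.} Let $(x,m)$ be a sliding pair for $\varphi_1$, with $x\in[a,b]$. We claim that there is $\mu\in M_1$ with
\begin{equation}\label{eq:hold}
f(x,\mu,m)=0\quad\text{and}\quad\cL(x,q,\mu,m)\ge0 .
\end{equation}
By the first condition, the second does not depend on $q$.

For a compact interval $P$, the set $S(P)=\bigcup_{q\in P}O_1(x,q)$ is compact and connected by Lemma~\ref{lem:H}(i). So $F^\pm=f(x,S(P^\pm(x)),m)$ are compact intervals. The one-sided limit points of $g_m$ at $x$ lie in $F^-$ and $F^+$ respectively, and $g_m(x)\in F^-\cup F^+$. At the endpoints this follows from the convention preceding \eqref{eq:hull}.

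If $0\in F^-\cup F^+$, then \eqref{eq:hold} follows from \eqref{eq:hull}. Otherwise $F^-$ and $F^+$ have opposite signs, since the pair is critical. As it is not repelling, $F^->0>F^+$. Let $P$ be the convex hull of $P^-(x)\cup P^+(x)$. If $H(x,\cdot)\ge0$ on $P$, the connected set $S(P)$ contains an action with zero drift, and it satisfies \eqref{eq:hold}.

By \eqref{eq:hull}, the only remaining case is $\max P^-(x)<\min P^+(x)$. Choose $q^\pm\in P^\pm(x)$ and $\mu^\pm\in O_1(x,q^\pm)$, and let $\mu=\vartheta\mu^-+(1-\vartheta)\mu^+$ be the mixture with zero drift. Then
\begin{align*}
\cL(x,q^+,\mu,m)&=\vartheta\,\cL(x,q^-,\mu^-,m)+(1-\vartheta)\,\cL(x,q^+,\mu^+,m)\\
&\quad+\vartheta\,(q^+-q^-)f(x,\mu^-,m)\ \ge0 .
\end{align*}
This proves the claim.

The actions satisfying \eqref{eq:hold} form a compact set, by upper semicontinuity of $\cL$ in $m_1$. Let $\psi_1(x,m)$ be a Borel selection. If $g_m(x)=0$, we take $\varphi_1(x)$, which satisfies \eqref{eq:hold} with $q=p(x)$. Outside $[a,b]$ all sliding pairs have $g_m(x)=0$, and we again take $\varphi_1(x)$.

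\emph{Step 4: optimality.} Let $(u^1,u^2)$ follow $(\varphi_1,\psi_1)$. Apply \eqref{eq:dynkin} with $U=V$ and $U'=p$. We have $\cL(x,p(x),\varphi_1(x),\cdot)\ge H(x,p(x))=0$ for all $x\in[a,b]$. By \eqref{eq:hold}, and since $\cL$ is affine in $m_1$, the integrand is nonnegative for almost all $t<\tau$.

If $V(e)>h(e)$ at an endpoint $e$, then $\nu_e\dot X\ge0$ at almost all times at which $X$ is beyond $e$. So $X$ cannot leave $[a,b]$ continuously at $e$, and the last term of \eqref{eq:dynkin} is nonnegative as well. Therefore $J^{u^1u^2}(x)\ge V(x)$, which is property (ii).

\emph{Step 5: play against any control.} Let $u^2\in\mathcal U_2$, and suppose that $X$ and $u^1$ have been constructed up to $T_k$. Given the history, $u^2$ coincides until $T_{k+1}$ with a deterministic function $v$. Let $\xi$ be the path of Lemma~\ref{lem:response} for $v$, started at $X_{T_k}$.

Let $\vartheta_t$ be the left derivative of $\xi$ at $t$ divided by $g_{v(t)}(\xi(t))$, provided that $(\xi(t),v(t))$ is sliding and this quotient exists and lies in $[0,1]$. Otherwise let $\vartheta_t=1$. On $(T_k,T_{k+1}]$ set
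\[
u^1_t=\vartheta_t\,\varphi_1(\xi(t))+(1-\vartheta_t)\,\psi_1(\xi(t),v(t)).
\]
Then $\dot\xi=f(\xi,u^1,v)$ a.e., so $X=\xi$ until the next jump. The control $\alpha(u^2):=u^1$ is predictable, and the pair follows $(\varphi_1,\psi_1)$.

Predictable controls that agree $\diff t\times\Prob$-a.e.\ up to a stopping time also agree almost surely at the jump times up to it. Since $\xi(t)$ depends only on the past of $v$, induction over $k$ shows that $\alpha\in\Gamma$. This is property (iii).
\end{proof}

\section{Examples}
\cite{ET2025} compute strategies for $\zeta=0$ and $h=\mathbf 1_{[b,\infty)}$, that is, for the discounted probability of an upper exit. Their example with proportional reinsurance satisfies (A2). It also satisfies (B), because the net premium rates range over $[-0.02,1.1]$ and $[-0.32,2.16]$. Their two excess of loss examples fall under the next result.

\subsection{Proportional and excess of loss reinsurance, expectation principle}
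For this functional and the expectation principle, (B) can be dropped. In particular, the two insurers may be identical.

\begin{theorem}\label{thm:race}
Consider the reinsurance game with $\zeta=0$ and $h=\mathbf 1_{[b,\infty)}$. Suppose that each insurer uses either $r_i(y,u)=uy$ with $u\in[0,1]$, or $r_i(y,u)=\min\{y,u\}$ with $u\in[0,\infty]$, and that
\[
c_i(u)=\bar c_i-(1+\theta_i)\lambda_ie_i(u),\qquad e_i(u)=\E\big[Y^i-r_i(Y^i,u)\big],\quad\theta_i>0 .
\]
Let the claims have bounded densities and finite means, with $\Prob(Y^i>b-a)>0$. Then the conclusions of Theorems~\ref{thm:value} and~\ref{thm:main} hold for all $\bar c_1$ and $\bar c_2$.
\end{theorem}

\begin{proof}
Condition (A2) holds. Condition (B) was used only for the slope bound in Lemma~\ref{lem:ex} and in Lemma~\ref{lem:guard}, so we re-establish these two facts.

We have $\mathcal S0\ge0$ and $\mathcal S1\le1$. If $w$ is nondecreasing with values in $[0,1]$, then $w^h$ is nondecreasing. With $w^h$ held fixed in the jump term, $(\mathcal Sw)_j$ is then a nondecreasing function of $x_j$, $w_{j-1}$, $w_j$ and $w_{j+1}$. So $\mathcal S$ preserves this class of vectors, and the solution of \eqref{eq:scheme} has nonnegative slopes. Furthermore, $\sigma_e\nu_e\ge0$ at both endpoints, so only positive slopes occur in Lemma~\ref{lem:guard}. Thus $\gamma^-$ plays no role. If $\gamma^+=\bar c_1-\bar c_2\ne0$, the earlier proofs apply.

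Now let $\bar c_1=\bar c_2$. There is $C$ such that
\[
\Prob\big(r_i(Y^i,u)\le z<Y^i\big)\le Ce_i(u)\qquad\text{for all }u\text{ and }z\in[0,b-a].
\]
For proportional treaties, the left side is $O(1-u)$ because the density is bounded. For excess of loss treaties it vanishes if $u>b-a$, and otherwise $e_i(u)\ge e_i(b-a)>0$.

Let $s=\max_{1\le j\le n}s_j$ and $\theta=\min\{\theta_1,\theta_2\}$. Compared with no reinsurance, treaty $u$ raises $\ell_i$ by at most $\lambda_i(s+C)e_i(u)$, and it lowers $pc_i$ by $p(1+\theta_i)\lambda_ie_i(u)$. Hence buying no reinsurance is optimal for both insurers when $p\ge(s+C)/(1+\theta)$. For these $p$,
\begin{gather*}
H_w(x,p)=G(x)-(\delta+\lambda)w(x),\\
G(x)=\lambda_1\E\,w^h(x-Y^1)+\lambda_2\E\,w^h(x+Y^2).
\end{gather*}
If $D$ bounds the densities, $G$ is Lipschitz with constant $\lambda(s+D)$.

Suppose $s=s_j\ge C/\theta$. Then $H_w(x,\cdot)$ is constant on $[s,\infty)$, and \eqref{eq:scheme} gives $H_w(x_{j-1},s)\le0\le H_w(x_j,s)$. Subtracting, we find $(\delta+\lambda)s\le\lambda(s+D)$. Therefore $s\le\max\{C/\theta,\lambda D/\delta\}$, which is the slope bound.

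The same comparison for $V$ shows that buying no reinsurance is optimal for all large $p$. This action ensures $f\ge0$ when insurer 1 uses it and $f\le0$ when insurer 2 uses it, and its term $\ell_i$ is continuous in $x$. So it has the properties required in Lemma~\ref{lem:guard}.
\end{proof}

\begin{remark}
Without (B) and without densities, the value need not be absolutely continuous. Take the same functional, no reinsurance and equal premium rates. Then $V(b)<1$, and $(\delta+\lambda)V(x)$ is the sum of a nondecreasing function and $\lambda_2(1-V(b))\Prob(Y^2>b-x)$. The last term may be singular. We do not settle the existence of Markov saddle points in the degenerate cases outside Theorem~\ref{thm:race}.
\end{remark}

\subsection{Proportional reinsurance and variance principle}
The following explicit game shows that the sliding rule is needed. Let $[a,b]=[-1,1]$ and $\delta=\lambda_1=\lambda_2=1$. Claims are uniform on $[8,12]$, and $r_i(y,u)=uy$ with $u\in[1/2,1]$. Every claim thus ends the game. We describe a treaty by the expected ceded amount $q=10(1-u)\in[0,5]$, and take the net premium rates
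\[
c_1=11-q_1-\tfrac12q_1^2,\qquad c_2=\tfrac{51}4-q_2-\tfrac13q_2^2 .
\]
Let $h(y)=y+\frac12$ for $y\le-1$ and $h(y)=y-\frac34$ for $y\ge1$. Finally put
\[
V(x)=\min\{x/2,\,x/4\},\qquad\zeta(x)=\tfrac54-2x+3V(x)\ge0 .
\]
Conditions (A1) and (B) hold, and $\cL_V=p(c_1-c_2)+q_1-q_2+1$. For $p\in[\frac14,\frac12]$ the unique optimal actions are $q_1=(1-p)/p$ and $q_2=3(1-p)/(2p)$, and
\[
H_V(x,p)=\frac{(4p-1)(1-2p)}{4p}.
\]
This expression vanishes at the two slopes of $V$ and is positive between them. Also $V=h$ at both endpoints. By Theorem~\ref{thm:value}, $V$ is the value.

Given a feedback $\varphi$ of insurer 1, call a play \emph{classical} if $u^1_t=\varphi(X_t)$ a.e. Call it a \emph{Filippov play} if, for almost all $t$, $u^1_t$ lies in the closed convex hull of the essential limit points of $\varphi$ at $X_t$. Filippov plays exist against every constant action, see \cite{Filippov1988}.

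\begin{theorem}
In this game no Borel feedback of insurer 1 has either of the following properties.
\begin{enumerate}[(i)]
\item From every initial state, classical plays exist against every constant action, and all classical plays pay at least $V$.
\item From every initial state, all Filippov plays pay at least $V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\varphi$ has one of the properties. Start at $x\in(0,1)$ and take any play of the relevant kind against $q_2=9/2$, during a time $t_1$ too short to drift out of $(0,1)$. Afterwards let insurer 2 use the piecewise constant rule of Theorem~\ref{thm:value}, against which the play can be continued. The payoff is at most
\[
V(x)+\int_0^{t_1}e^{-3t}\cL\big(X_t,\tfrac14,u^1_t,\tfrac92\big)\diff t+\varepsilon ,
\]
where the integral is taken along the path without claims. The integrand is negative unless $u^1_t$ is the pure treaty $q_1=3$. Since $\varepsilon$ is arbitrary, every such play uses this treaty and moves with velocity $2$.

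In case (i) it follows that $\varphi$ is the treaty $q_1=3$ a.e.\ on $(0,1)$. In case (ii), this treaty belongs to the Filippov hull throughout $(0,1)$. Mixing it with a small fixed proportion of $\varphi(X_t)$ keeps the velocity above $1$ and gives another Filippov play, so the same conclusion holds. Using $q_2=3/2$, we find in the same way that $\varphi$ is the treaty $q_1=1$ a.e.\ on $(-1,0)$.

Now start at $0$ against the constant treaty $q_2=3$. The drift is $11/4$ on the left and $-13/4$ on the right, so the state cannot leave $0$. The same is true for all $q_2$ near $3$. But $f(0,\varphi(0),q_2)$ vanishes for at most one $q_2$, which contradicts (i).

The Filippov play against $q_2=3$ mixes $q_1=1$ and $q_1=3$ with weights $13/24$ and $11/24$. Then $\cL=\frac{23}{12}-3+1=-\frac1{12}$, and the payoff is $V(0)-\frac1{36}$. This contradicts (ii).
\end{proof}

A rule as in Theorem~\ref{thm:main} avoids this loss. Against $q_2=3$, the single treaty $q_1=\sqrt{19/2}-1$ holds the state at $0$ and gives $\cL=\sqrt{19/2}-3>0$. It costs the same premium as Filippov's mixture, but it cedes more, because the price of cover is convex.

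\begin{remark}
Randomization cannot be avoided either. Keep the interval, the claims, the intensities and $\delta$. Let insurer 2 have no reinsurance, and give insurer 1 the two treaties $q_1\in\{0,1\}$, with drift $f=1-2q_1$. Take $h(y)=y$ for $y\le-1$, $h(y)=y-1$ for $y\ge1$, and
\[
V(x)=\tfrac12(x-x^2),\qquad\zeta(x)=3V(x)-2x+\tfrac12-|x| .
\]
Then $\cL_V(x,V'(x),q_1)=-fx-|x|$, so $V$ is the value. By \eqref{eq:dynkin}, an optimal control must move the state towards $0$ whenever it is not there. Starting from $0$, it must therefore keep the state at $0$. This is impossible with pure treaties, for which $|f|=1$.
\end{remark}

\end{document}
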